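# A TENSORIZATION PRINCIPLE FOR HIGH-DIMENSIONAL ESTIMATION IN THE PRESENCE OF INCOHERENCE

Claude

*Autonomous unpublished manuscript*

A signal with one low-dimensional structure can be recovered by norm minimization when the restricted isometry constant of the measurements lies below a fixed threshold. For a superposition of $l$ structures, the known guarantees for convex recovery deteriorate with $l$. The best of them require a constant of order $l^{-1/2}$, and this order is necessary for the standard weighted norms.

We show that the deterioration disappears once the weights are tuned. For arbitrary unions of subspaces and arbitrary norms, the threshold of the superposition equals the smallest threshold of its components. In particular, the sharp single-structure constant $1/\sqrt2$ holds for any number of sparse, block-sparse and low-rank components. The tuning can be done from the data. Under a slightly stronger condition, the number of convex programs it needs is independent of $l$ and of the dimension. We also raise the single-structure threshold of Chen and Sanghavi under their own assumptions.

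*Keywords and phrases:* restricted isometry, superposition of structures, convex regularization.

## 1. Introduction

Chen and Sanghavi [1] gave a unified account of when incoherence permits recovery by convex optimization. Their main theorem attaches two constants $C,D$ to a structure and a decomposable norm. In the normalization of Section 2, it guarantees stable recovery when the restricted isometry (RIP) constant obeys
$$\delta<\frac{C^2-D^2}{C^2+D^2}.\tag{1.1}$$
Cai and Zhang [2] later found the sharp condition $\delta<\sqrt{1-1/t}$ for $k$-sparse vectors and rank-$k$ matrices under RIP of order $tk$, $t\ge4/3$. Traonmilin and Gribonval [3] extended that argument to general cones.

Much less is guaranteed when $l$ structures are superimposed. At order $t=2$, the sufficient conditions are $\delta<1/\sqrt{l+2}$ for $l$ block-sparse components [3], and $\delta<1/\sqrt3$ for two sparse components or a sparse and a low-rank one [4]. The order $l^{-1/2}$ is necessary for weights determined by the sparsities; see [5] and [6, Remark 5.4]. Projection methods have thresholds free of $l$, such as $1/3$ at order two [1] and $1/\sqrt3$ at order six [6]. The gap has therefore been regarded as a basic difference between the two approaches [6].

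This paper removes the gap by letting the weights adapt to the instance. Our main results are the following.

- *Tensorization:* With tuned weights, the RIP threshold of a superposition is exactly the minimum of the individual thresholds (Theorem 1). No decomposability is needed.
- *Explicit thresholds:* Under the assumptions of [1], condition (1.1) can be replaced by $\delta<\min_i C_i^2/(C_i^2+2D_i^2)$. This is weaker even for $l=1$. For sparse, block-sparse and low-rank components, the sharp condition $\delta<\sqrt{1-1/t}$ holds for every $l$ (Corollary 1), and a universal finite list of weights suffices (Theorem 2).
- *Tuning from the data:* A search with $e^{O(l)}$ convex programs per stage attains these thresholds, with a noise amplification independent of $l$ (Theorem 3). For the three standard structures, a descent rule needs only $O(1)$ programs per stage. It works for $\delta<\sqrt{3/7}$ at order two and $\delta<4/5$ at order three (Theorem 4).

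TABLE 1. *Sufficient bounds on $\delta$ at order $t=2$*

| Method | $l=2$ | general $l$ |
|---|---|---|
| Fixed weights [3, 4] | $0.577$ | $1/\sqrt{l+2}$ |
| Generalized Projections [1] | $0.333$ | $1/3$ |
| Descent rule (Theorem 4) | $0.654$ | $\sqrt{3/7}$ |
| Tuned weights (Theorems 1–3), sharp | $0.707$ | $1/\sqrt2$ |

Our work relates to earlier work in three further ways. *(a)* McCoy and Tropp [7] and Gu and Banerjee [8] study demixing under random models with the norm of each component known. The Lagrangian link between such constraints and weights is standard. Our hypothesis is deterministic, and our algorithms do not know these norms. *(b)* Ahmad and Schniter [9] tune composite penalties by a different reweighting scheme. Steering a reweighting by the tail of the iterate is an idea from [10]. *(c)* Our proofs borrow the polytope decomposition of [2], the successive projections of [1], and the factorization lemma of Douglas [11]. Duality over Gram matrices was used in [12] to find sharp RIP bounds for nonconvex problems. The new steps are a form of the dual certificate that can be combined across structures, and the inequality behind the descent rule.

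## 2. Problem Setup and Key Definitions

We observe
$$b=\mathcal A(S^*)+w=\sum_{i=1}^l\mathcal A_i(S_i^*)+w,\qquad \|w\|\le\sigma.$$
Each $S_i^*$ lies in a finite-dimensional space $E_i$ of real matrices. An unmarked norm is Euclidean (Frobenius). We call $X$ *feasible* if $\|\mathcal A(X)-b\|\le\sigma$.

**2.1. Low-dimensional Structures.** Write $\oplus$ for the Minkowski sum and $\mathcal V^{(t)}$ for the $t$-fold sum of $\mathcal V$. A *structure* is a triple $(\mathcal V_i,\mathcal W_i,N_i)$ in which

- $\mathcal V_i\ne\{0\}$ is a closed union of subspaces of $E_i$, containing $S_i^*$;
- $\mathcal W_i\supseteq\mathcal V_i^{(2)}$ is a union of subspaces that spans $E_i$, on which incoherence is assumed;
- $N_i$ is a norm on $E_i$.

Set $\mathcal V=\prod_i\mathcal V_i$ and $\mathcal W=\prod_i\mathcal W_i$. We write $\mathcal P_{\mathcal V}(X)$ for a point of $\mathcal V$ nearest to $X$.

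**2.2. Key Properties of the Linear Operators.**

**Definition 1 (RIP Constant).** $\delta_{\mathcal W}(\mathcal A)$ is the least $\delta$ such that
$$(1-\delta)\|X\|^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|^2\qquad\text{for all }X\in\mathcal W.$$

The norms in [1] are not squared. The two conventions are related by rescaling. If $\|\mathcal A(X)\|/\|X\|\in[x,y]$ on $\mathcal W\setminus\{0\}$ with $x>0$, then a multiple of $\mathcal A$ has constant at most $(y^2-x^2)/(y^2+x^2)$. This turns the bound $(C-D)/(C+D)$ of [1] into (1.1).

**Definition 2 (Recovery Threshold).** The threshold $\theta_i$ of structure $i$ is the supremum of the $\theta\in[0,1]$ with the following property. For every linear map $\mathcal B$ from $E_i$ to a Euclidean space with $\delta_{\mathcal W_i}(\mathcal B)<\theta$, each $S\in\mathcal V_i$ is the unique minimizer of $N_i(X)$ subject to $\mathcal B(X)=\mathcal B(S)$.

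**2.3. Other Notions.** For $0\le\delta<\delta_*<1$, put
$$\alpha=\sqrt{1-\delta},\quad\beta=\sqrt{1+\delta},\quad\alpha_*=\sqrt{1-\delta_*},\quad\beta_*=\sqrt{1+\delta_*},\quad
\gamma=\frac{\alpha\beta_*-\alpha_*\beta}{\alpha_*+\beta_*}.$$
Since $\alpha^2\beta_*^2-\alpha_*^2\beta^2=2(\delta_*-\delta)$, we have $(\delta_*-\delta)/2\le\gamma<\alpha$. Inequalities, maxima and positive parts of vectors are taken entrywise. Singular values $\sigma_j(X)$ are listed in decreasing order and padded with zeros.

We also use the atomic norm
$$\|H\|_{\mathcal W}=\inf\Big\{\sum_j\|X_j\|:H=\sum_jX_j,\ X_j\in\mathcal W\Big\}.$$
It dominates $\|H\|$ and equals it on $\mathcal W$. If $\delta_{\mathcal W}(\mathcal A)\le\delta$, then $\|\mathcal A(H)\|\le\beta\|H\|_{\mathcal W}$. The dual norm is $\sup\{\langle\cdot,X\rangle:X\in\mathcal W,\|X\|\le1\}$, whose square is additive over components. Hence $\|H\|_{\mathcal W}^2=\sum_i\|H_i\|_{\mathcal W_i}^2$.

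## 3. Recovery via Convex Optimization

For positive weights $\lambda$, the program of [1] is
$$\text{(CVX)}\qquad\text{minimize }\ \sum_{i=1}^l\lambda_iN_i(X_i)\quad\text{subject to }\ \|\mathcal A(X)-b\|\le\sigma.$$

**3.1. Key Definitions and Properties.** The analysis rests on a notion that does not involve the norms $N_i$.

**Definition 3 (Visibility).** A matrix $H$ is *visible* for $\mathcal W$ at level $\delta_*$ if $H=0$, or if $\mathcal B(H)\neq0$ for every $\mathcal B$ with $\delta_{\mathcal W}(\mathcal B)<\delta_*$. We write $d_i(H_i)$ for the $\|\cdot\|_{\mathcal W_i}$-distance from $H_i$ to the matrices visible for $\mathcal W_i$, and $d(H)=(d_i(H_i))_{i\le l}$.

Every real multiple of a visible matrix is visible.

**Lemma 1 (Tensorization).** *If each $H_i$ is visible for $\mathcal W_i$ at level $\delta_*$, then $(H_1,\dots,H_l)$ is visible for $\mathcal W$ at the same level.*

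**Lemma 2 (Stability).** *If $\delta_{\mathcal W}(\mathcal A)\le\delta<\delta_*$, then every $H$ obeys*
$$\gamma\|H\|\le\|\mathcal A(H)\|+2\|d(H)\|.\tag{3.1}$$

**3.2. Key Assumptions for Explicit Bounds.** Theorem 1 needs no further assumption. The explicit thresholds and the algorithms use the following one.

**Assumption 1 (Calibration at level $\delta_*$).** *For each $i$ there is a scale $D_i>0$ such that, for all $S\in\mathcal V_i$ and $H\in E_i$, the number $u=(N_i(S+H)-N_i(S))/D_i$ satisfies*
$$u\ge-\|H\|\qquad\text{and}\qquad d_i(H)\le u_+.$$

By (3.1) for one component, this implies $\theta_i\ge\delta_*$. We consider two classes of examples, and drop the index $i$ to describe them.

- *Decomposable structures.* These are the structures that satisfy Assumption 1 of [1]. Here $\mathcal W=\mathcal V^{(3)}\oplus\overline{\mathcal V}$, where $\overline{\mathcal V}\supseteq\mathcal V$ is the augmented union of subspaces. With $\mathcal P=\mathcal P_{\mathcal V^{(3)}}$ and constants $C,D,G>0$, we use the following parts of that assumption.

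  (i) $N(X)\le D\|X\|$ on $\overline{\mathcal V}$.

  (ii) Each $S\in\mathcal V$ has a subspace $V_B$ with $\{0\}\ne V_B^\perp\subseteq\overline{\mathcal V}$, such that $\mathcal P(V_B)\subseteq V_B$ and $N(S+Y)=N(S)+N(Y)$ for $Y\in V_B$.

  (iii) For all $X$, we have $N(X)=N(\mathcal PX)+N(X-\mathcal PX)$, $\ N(\mathcal PX)\ge GN(X)$, and $N(\mathcal PX)\ge C\|\mathcal P(X-\mathcal PX)\|$.

- *Spectral structures of order $t$.* Here $E$ consists of the block-diagonal matrices with prescribed block shapes, and $N$ is the nuclear norm. The set $\mathcal V$ consists of the matrices of rank at most $k$, where $k$ does not exceed the largest rank in $E$. Finally $\mathcal W=\mathcal V^{(t)}$ for an integer $t\ge2$. Blocks of size $1\times1$ give sparsity and the $\ell_1$ norm. Blocks with one row give block-sparsity and the $\ell_{2,1}$ norm. A single block gives low rank.

**Proposition 1.** *A decomposable structure is calibrated at every level $\delta_*\le C^2/(C^2+2D^2)$, with scale $D$. A spectral structure is calibrated at every level $\delta_*\le\sqrt{1-1/t}$, with scale $\sqrt k$.*

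**3.3. Main Results.**

**Theorem 1.** *Consider any $l$ structures. Suppose that $\delta_{\mathcal W}(\mathcal A)\le\delta<\delta_*\le\min_i\theta_i$ with $\delta_*<1$, and let $S^*\in\mathcal V$.*

*(a) There is a nonempty open set of positive weights, independent of $w$ and $\sigma$, for which every solution of (CVX) obeys $\|\hat S-S^*\|\le c\,\sigma$ with $c=c(\mathcal A,S^*,\lambda)<\infty$. In particular, $S^*$ is the unique solution when $\sigma=0$.*

*(b) Every feasible $X$ with $N_i(X_i)\le N_i(S_i^*)$ for all $i$ obeys $\|X-S^*\|\le2\sigma/\gamma$. If $\sigma>0$, there are positive weights, which may also depend on $w$ and $\sigma$, for which (CVX) has a solution with $\|\hat S-S^*\|\le3\sigma/\gamma$.*

*Conversely, if $\min_i\theta_i<\delta'\le1$, there are an operator with $\delta_{\mathcal W}(\mathcal A)<\delta'$ and a signal in $\mathcal V$ that is not the unique noise-free solution of (CVX) for any weights.*

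**Corollary 1.** *Conclusions (a) and (b) hold for every $l$ whenever $\delta_{\mathcal W}(\mathcal A)\le\delta<\delta_*$, where*
$$\delta_*=\min_i\frac{C_i^2}{C_i^2+2D_i^2}\ \ \text{ for decomposable structures},\qquad\delta_*=\sqrt{1-\frac1t}\ \ \text{ for spectral structures.}$$

This follows from Theorem 1 and Proposition 1. The second constant cannot be increased uniformly in the $k_i$. Indeed, by [2], for every $\epsilon>0$ and all large $k$, $\ell_1$ recovery fails for some operator with constant below $\sqrt{1-1/t}+\epsilon$.

**Remark 1.** For $l=1$ the weight is irrelevant, and the first claim of (b) applies to every solution. For a decomposable structure, (A.4) below then gives $N(\hat S-S^*)\le2D\|\hat S-S^*\|\le4D\sigma/\gamma$. This is a bound of the form in [1, Theorem 1], under a strictly weaker condition that no longer requires $C>D$.

**Remark 2.** The multi-source example of [1] suggests that the weights $\lambda_i=1/C_i$ give $D/C\le\max_iD_i/C_i$. The ratio that follows from the individual constants is instead $(\sum_iD_i^2/C_i^2)^{1/2}$, by the Cauchy–Schwarz inequality. With the values in [1], condition (1.1) is therefore void already for three sparse components.

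The weights in Theorem 1 depend on the signal. For spectral structures, they can be taken from a list fixed in advance.

**Theorem 2.** *Let $\delta<\delta_*=\sqrt{1-1/t}$. There is a set $\Lambda\subset[1,\infty)^l$ of at most $(600\sqrt l/\gamma^3)^l$ points, depending only on $l,t,\delta$, with the following property. For any spectral structures of order $t$, any $\mathcal A$ with $\delta_{\mathcal W}(\mathcal A)\le\delta$, and any $S^*\in\mathcal V$, there is $\mu\in\Lambda$ such that, for all $w$ and $\sigma\ge\|w\|$, every solution of (CVX) with $\lambda_i=\mu_i/\sqrt{k_i}$ obeys*
$$\|\hat S-S^*\|\le100\sqrt l\,\sigma/\gamma^3.$$

When $\sigma=0$, a successful run can be recognized, because $S^*$ is the only feasible point of $\mathcal V$. Exact recovery thus takes a number of runs that is independent of the dimensions, the sparsities and the signal.

SKETCH OF PROOF OF THEOREMS 1 AND 2. By duality, visibility of $H_i$ is certified, up to a limit, by two random elements of $\mathcal W_i$. Their means differ by $H_i$, and the first has smaller covariance but much larger energy than the second. Drawing the components independently preserves all three properties, which gives Lemma 1. A rank-one perturbation of $\mathcal A$ gives Lemma 2. Separation and minimax arguments then produce the weights. Full proofs are in Appendices A.1–A.4. □

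## 4. Recovery via Self-Tuned Convex Programs

We now tune from noisy data. Under Assumption 1, put $\nu(X)=(N_i(X_i)/D_i)_{i\le l}$. For an offset $\tau\in\mathbb R^l$, consider
$$(\text{CVX}_\tau)\qquad\text{minimize }\ \|(\nu(X)-\tau)_+\|^2\quad\text{subject to }\ \|\mathcal A(X)-b\|\le\sigma.$$
This program is convex. A solution $X$ also solves (CVX) with the nonnegative weights $(\nu_i(X)-\tau_i)_+/D_i$, so offsets are another way to parametrize the weights.

For spectral structures of order $t$, define
$$s_i(X)=\frac1{\sqrt{k_i}}\sum_{j>k_i}\sigma_j(X_i),\qquad
\bar\delta_t=\sqrt{1-\frac1{t-(t-1)q^2}},\qquad
q=\begin{cases}1/2,&t=2,\\1/(2t-3),&t\ge3.\end{cases}$$
Thus $\bar\delta_2=\sqrt{3/7}$, $\bar\delta_3=4/5$ and $\bar\delta_4=\sqrt{72/97}$. When $\delta<\bar\delta_t$, put $\Delta=\bar\delta_t-\delta$ and $J=\lceil1280\beta^2/(\alpha\Delta)^2\rceil$.

> **Algorithm 1** Self-Tuned Convex Recovery
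>
> Start from $S^0=0$. At stage $n\ge0$, put $R_n=(\|\mathcal A(S^n)-b\|+\sigma)/\alpha$, and solve $(\text{CVX}_\tau)$ for the offsets given by one of two rules.
>
> *Search rule.* Let $\tau$ range over a net of mesh $\alpha\gamma R_n/(8\beta)$ in the ball of radius $R_n$ about $\nu(S^n)$.
>
> *Descent rule.* Start at $\tau=\nu(S^n)$. Repeat $J$ times: compute a solution $X$, and update $\tau\leftarrow\max\{\tau,\nu(X)\}-\frac{\Delta}{10}s(X)$.
>
> Project the solutions onto $\mathcal V$. Let $S^{n+1}$ be the projection with the smallest residual $\|\mathcal A(\cdot)-b\|$.

If a program has several solutions, any one of them may be used.

**Theorem 3.** *Under Assumption 1, suppose $\delta_{\mathcal W}(\mathcal A)\le\delta<\delta_*$. The search rule needs at most $(1+16\beta/(\alpha\gamma))^l$ programs per stage, and for every $S^*\in\mathcal V$,*
$$\|S^n-S^*\|\le2^{-n}R_0+\frac{16\sigma}{\alpha\gamma}.$$

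**Theorem 4.** *For spectral structures of order $t$, suppose $\delta_{\mathcal W}(\mathcal A)\le\delta<\bar\delta_t$. The descent rule needs $J$ programs per stage, and for every $S^*\in\mathcal V$,*
$$\|S^n-S^*\|\le2^{-n}R_0+\frac{36\sigma}{\alpha\Delta}.$$

For fixed $\delta$ and $\delta_*$, the search is polynomial in the dimension when $l$ is logarithmic in it, as for wavelet scales. The constant $\bar\delta_t$ is the sharp constant with $t$ reduced by $(t-1)q^2$. This reduction is at most $1/4$ and tends to zero as $t$ grows.

SKETCH OF PROOF OF THEOREMS 3 AND 4. By Lemma 2, an offset near $\nu(S^*)$ gives a solution near $S^*$. The net contains such an offset. For the descent rule, we show that the observable vector $s(X)$ is positively correlated with the unknown vector $\nu(X)-\nu(S^*)$. Each update therefore moves $\tau$ toward $\nu(S^*)$. Full proofs are in Appendices A.5 and A.6. □

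## 5. Conclusion

The RIP threshold for convex recovery of a superposition is that of its hardest component, provided the weights are tuned. Any single-structure lower bound on $\theta_i$ therefore extends without loss to any number of structures. We have not determined whether a number of programs polynomial in $l$ suffices in the remaining range $\bar\delta_t\le\delta<\sqrt{1-1/t}$.

## APPENDIX A: PROOF OF THEOREMS

**A.1. Proof of Lemmas 1 and 2.** For Lemma 1, suppose that $H\ne0$ has visible components, that $\delta=\delta_{\mathcal W}(\mathcal A)<\delta_*$, and that $\mathcal A(H)=0$. Regard the elements of $E_i$ as column vectors.

*Step 1: separation.* Fix $i$ with $H_i\neq0$, and let $\mathcal Q=\{Q\succeq0:QH_i=0\}$. No $Q\in\mathcal Q$ satisfies $\alpha^2\le x^TQx\le\beta^2$ for all unit $x\in\mathcal W_i$, since $Q^{1/2}$ would contradict visibility.

The set $\mathcal W_i$ contains a basis, and upper bounds for $x^TQx$ on a basis confine $Q\succeq0$ to a compact set. Hence the constraints are already infeasible for finitely many unit vectors $x_1,\dots,x_n\in\mathcal W_i$, which we take to include a basis. For the same reason, the convex cone $\{(x_j^TQx_j)_{j\le n}:Q\in\mathcal Q\}$ is closed. It misses the cube $[\alpha^2,\beta^2]^n$. Some linear functional $c\in\mathbb R^n$ is therefore nonpositive on the cone and positive on the cube.

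Let $Y_i$ have columns $\sqrt{(c_j)_+}\,x_j$, and let $Z_i$ have columns $\sqrt{(-c_j)_+}\,x_j$. Minimizing $c$ over the cube, and testing the cone with $Q=gg^T$, gives
$$\alpha^2\|Y_i\|^2>\beta^2\|Z_i\|^2,\qquad\|Y_i^Tg\|\le\|Z_i^Tg\|\ \text{ for all }g\perp H_i.\tag{A.1}$$

*Step 2: normal form.* The map $Z_i^Tg\mapsto Y_i^Tg$, for $g\perp H_i$, is a well-defined linear contraction. Extend it by zero on the orthogonal complement of its domain, and call the extension $K^T$. Then $g^T(Y_i-Z_iK)=0$ for all $g\perp H_i$, so
$$Y_i=Z_iK+H_i\xi_i^T$$
for some $\xi_i\in\mathbb R^n$. We have $\xi_i\ne0$, because $\|Y_i\|>\|Z_i\|\ge\|Z_iK\|$. Rescale $Y_i,Z_i,\xi_i$ together so that $\|\xi_i\|=1$.

Append $n$ zero columns to $Z_i$, and append the rows of $(I-K^TK)^{1/2}$ to $K$. This preserves the identity and makes $K$ an isometry. Thus $\zeta_i=K\xi_i$ is a unit vector. Since $Y_i(I-\xi_i\xi_i^T)=Z_iK(I-\xi_i\xi_i^T)$ and $KK^T\preceq I$, we obtain
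$$Y_i\xi_i=Z_i\zeta_i+H_i,\qquad Y_i(I-\xi_i\xi_i^T)Y_i^T\preceq Z_i(I-\zeta_i\zeta_i^T)Z_i^T.\tag{A.2}$$
If $H_i=0$, take $Y_i=Z_i=0$ and any unit vectors $\xi_i,\zeta_i$. Then (A.2) still holds.

*Step 3: independent coupling.* For matrices $M_i$ with columns in $\mathcal W_i$ and unit vectors $\eta_i$, define
$$\Phi(M,\eta)=\Big\|\sum_i\mathcal A_iM_i\eta_i\Big\|^2+\sum_i\operatorname{trace}\big(\mathcal A_iM_i(I-\eta_i\eta_i^T)M_i^T\mathcal A_i^T\big).$$
Suppose first that no $\eta_i$ has a zero entry. Let $X_i$ equal the $j$th column of $M_i$ divided by $\eta_{ij}$, with probability $\eta_{ij}^2$, independently over $i$. Then $X\in\mathcal W$, $\mathbb EX_i=M_i\eta_i$ and $\mathbb EX_iX_i^T=M_iM_i^T$. Hence $\Phi(M,\eta)=\mathbb E\|\mathcal A(X)\|^2$, and
$$\alpha^2\sum_i\|M_i\|^2\le\Phi(M,\eta)\le\beta^2\sum_i\|M_i\|^2.$$
By continuity, these bounds hold for all unit $\eta_i$.

Now $\mathcal A(H)=0$ and (A.2) give $\Phi(Y,\xi)\le\Phi(Z,\zeta)$. Therefore $\alpha^2\sum_i\|Y_i\|^2\le\beta^2\sum_i\|Z_i\|^2$, contradicting (A.1). This proves Lemma 1.

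For Lemma 2, let $H'\neq0$ have visible components, and put $e=\|\mathcal A(H')\|/\|H'\|_{\mathcal W}$. Choose a linear functional $\varphi$ with $\varphi(H')=1$ and $|\varphi(X)|\le\|X\|_{\mathcal W}/\|H'\|_{\mathcal W}$. The operator $\mathcal B(X)=\mathcal A(X)-\varphi(X)\mathcal A(H')$ annihilates $H'$, and
$$(\alpha-e)\|X\|\le\|\mathcal B(X)\|\le(\beta+e)\|X\|\qquad\text{on }\mathcal W.$$
By the definition of $\gamma$, we have $(\beta+\gamma)/(\alpha-\gamma)=\beta_*/\alpha_*$. If $e<\gamma$, a multiple of $\mathcal B$ would have constant below $\delta_*$, contrary to Lemma 1. So $\|\mathcal A(H')\|\ge\gamma\|H'\|_{\mathcal W}$, which is also true for $H'=0$. For any $H$, it follows that
$$\gamma\|H\|_{\mathcal W}\le\|\mathcal A(H)\|+(\beta+\gamma)\|H-H'\|_{\mathcal W}.$$
Take the infimum over $H'$, and use $\beta+\gamma\le\alpha+\beta\le2$. □

**A.2. Proof of Proposition 1.** We begin with an averaging inequality in the spirit of [2]. Let $\delta_{\mathcal W}(\mathcal A)\le\delta$. Suppose $H=T+\mathbb EU$, where $T$ is fixed and $U$ is a bounded random matrix with $U\perp T$ and $\operatorname{span}(T,U)\subseteq\mathcal W$. Put $M^2=\|T\|^2+\mathbb E\|U\|^2$. Then
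$$\|H\|\le M,\qquad\|T\|\le\delta M+\beta\|\mathcal A(H)\|.\tag{A.3}$$
The first bound follows from Jensen's inequality. For the second, the symmetric form $\mathcal A^*\mathcal A-I$ has norm at most $\delta$ on $\operatorname{span}(T,U)$. Thus $\langle\mathcal A(T+U),\mathcal A(T)\rangle\ge\|T\|^2-\delta\|T\|\|T+U\|$. Take expectations, and bound the left side by $\beta\|T\|\|\mathcal A(H)\|$.

*Decomposable structures.* Write $H=H_0+H_c$ with $H_0\in V_B^\perp$ and $H_c\in V_B$. By (i) and (ii),
$$u\ge N(H_c)/D-\|H_0\|.\tag{A.4}$$
In particular $u\ge-\|H\|$. By lengthening $H_0$ inside $V_B^\perp\subseteq\mathcal W$ by at most $u_+$, we can arrange that $N(H_c)\le D\|H_0\|$. It remains to show that this inequality makes $H$ visible.

Suppose that such an $H\neq0$ is annihilated by an operator with constant $\delta<1$. Normalize $\|H_0\|=1$ and put $\rho=D/C$. As in [1], set $H_j=\mathcal P(H_c-H_1-\dots-H_{j-1})$ for $j\ge1$. Each $H_j$ lies in $V_B\cap\mathcal V^{(3)}$. By (iii), the remainders decay geometrically, so $H_c=\sum_{j\ge1}H_j$ and
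$$\sum_{j\ge2}\|H_j\|\le\frac1C\sum_{j\ge1}N(H_j)=\frac{N(H_c)}C\le\rho.$$

If $\|H_1\|\ge\rho$, apply RIP to the identity $\mathcal A(H_0+H_1)=-\sum_{j\ge2}\mathcal A(H_j)$. This gives $(1-\delta)(1+\rho^2)\le(1+\delta)\rho^2$, that is, $\delta\ge1/(1+2\rho^2)$.

If $\|H_1\|<\rho$, then $m=\sum_{j\ge1}\|H_j\|\le2\rho$. Let $U=mH_j/\|H_j\|$ with probability $\|H_j\|/m$, or $U=0$ if $m=0$. Then (A.3) with $T=H_0$ gives $\delta\ge(1+4\rho^2)^{-1/2}\ge1/(1+2\rho^2)$.

In both cases $\delta\ge C^2/(C^2+2D^2)$, as required.

*Spectral structures.* Put $r=t-1$, $h_j=\sigma_j(H)$, and
$$a=\frac1{\sqrt k}\sum_{j\le k}h_j,\qquad c=\frac1{\sqrt k}\sum_{j>k}h_j.$$
The next lemma is the decomposition of [2], with an extra estimate for use in A.6.

**Lemma 3.** *There are a decomposition $H=T+\mathbb EU$ as in (A.3) and a number $B\in[0,c]$ such that*
$$\|T\|\ge a,\qquad\|U\|^2\le\frac{B^2}r,\qquad\frac1{\sqrt k}\sum_{j>2k}h_j\ge\max\Big\{\Big(1-\frac1r\Big)B,\ B-a\Big\}.$$

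PROOF. Let $m\ge k$ be the least integer with $(tk-m)h_{m+1}\le\sum_{j>m}h_j$. Then $m\le tk-1$. Put $\phi=\sum_{j>m}h_j/(tk-m)$. We have $h_j\le\phi$ for $j>m$, and minimality gives $h_j>\phi$ for $k<j\le m$. Consequently
$$\sum_{j>k}\min\{h_j,\phi\}=rk\phi.$$
Take $B=r\sqrt k\,\phi$, so that $B\le c$.

Let $T$ consist of the first $m$ terms of a blockwise singular value decomposition of $H$. Then $\|T\|\ge a$ by Cauchy–Schwarz. The remaining singular values form a point of the polytope $\{0\le z_j\le\phi,\ \sum_jz_j=(tk-m)\phi\}$. If $\phi>0$, each vertex has $tk-m$ entries equal to $\phi$ and the others zero. Write the point as an average of vertices, and attach the singular vectors to obtain $U$. If $\phi=0$, take $U=0$.

Then $U\perp T$, all combinations of $T$ and $U$ have rank at most $tk$, and $\|U\|^2\le rk\phi^2=B^2/r$. Finally, $\sum_{j>2k}h_j$ is at least $(r-1)k\phi$ by the displayed identity, and at least $\sqrt k(c-a)$ by monotonicity. □

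Mirsky's inequality [13] states that $N(X-Y)\ge\sum_j|\sigma_j(X)-\sigma_j(Y)|$. As in [14], it yields
$$u\ge c-a.\tag{A.5}$$
Hence $u\ge-a\ge-\|H\|$.

Suppose $H\neq0$ and $c\le a$. Lemma 3 gives $T\ne0$ and $M^2\le(1+1/r)\|T\|^2$. By (A.3), any operator that annihilates $H$ has constant at least $\sqrt{1-1/t}$. So $H$ is visible.

If $c>a$, add $(c-a)/\sqrt k$ to each of the first $k$ singular values. The result is visible by the previous case. The change lies in $\mathcal W$ and has norm $c-a\le u$. □

**A.3. Proof of Theorem 1.** Since $\delta_*\le\theta_i$, any $H_i$ with $N_i(S+H_i)\le N_i(S)$ for some $S\in\mathcal V_i$ is visible.

Let $p_i(H_i)$ be the directional derivative of $N_i$ at $S_i^*$, and let $p(H)=(p_i(H_i))_i$. Each $p_i$ is continuous and sublinear, and $p_i(H_i)\le N_i(S_i^*+H_i)-N_i(S_i^*)$. We claim that
$$p_i(H_i)\le0\quad\Longrightarrow\quad d_i(H_i)=d_i(-H_i)=0.\tag{A.6}$$
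If $S_i^*=0$, then $p_i=N_i$ and $H_i=0$. Otherwise $p_i(H_i-\epsilon S_i^*)<0$ for every $\epsilon>0$. A small multiple of $H_i-\epsilon S_i^*$ then decreases $N_i$, so this matrix is visible. Letting $\epsilon\to0$ proves the claim.

*Part (a).* Consider the convex cone
$$\mathcal K=\{u\in\mathbb R^l:u\ge p(H)\text{ for some }H\in\ker\mathcal A\}.$$
By (A.6) and (3.1), the only $H\in\ker\mathcal A$ with $p(H)\le0$ is $H=0$.

The cone is closed. Indeed, let $u^n\to u$ with $u^n\ge p(H^n)$ and $H^n\in\ker\mathcal A$. If the $H^n$ were unbounded, normalizing and passing to a limit would give a unit kernel element with $p\le0$. So a subsequence converges, and $u\in\mathcal K$.

The cone contains no line. Suppose $u\ge p(H)$ and $-u\ge p(H')$ with $H,H'\in\ker\mathcal A$. Then $p(H+H')\le0$, so $H'=-H$. For each $i$, one of $p_i(H_i)$ and $p_i(-H_i)$ is therefore nonpositive. By (A.6) we get $d(H)=0$, whence $H=0$ and $u=0$.

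It follows that the set of $\lambda$ with $\langle\lambda,u\rangle>0$ for all $u\in\mathcal K\setminus\{0\}$ is nonempty and open. Such $\lambda$ are positive, since $\mathcal K$ contains the coordinate vectors. For such $\lambda$, the function $\langle\lambda,p(H)\rangle_++\|\mathcal A(H)\|$ is continuous, positively homogeneous, and positive for $H\ne0$. It is thus at least $c_0\|H\|$ for some $c_0>0$. The error $H$ of a solution has $\langle\lambda,p(H)\rangle\le0$ and $\|\mathcal A(H)\|\le2\sigma$. Hence $\|H\|\le2\sigma/c_0$.

*Part (b).* The first claim is (3.1) with $d(H)=0$. For the second, let $X^\epsilon$ minimize
$$\sum_i\exp\big((N_i(X_i)-N_i(S_i^*))/\epsilon\big)$$
over feasible $X$. This is a smooth, convex, increasing function of the norms $N_i(X_i)$. By first-order optimality, $X^\epsilon$ solves (CVX) with weights equal to its partial derivatives, which are positive. Comparison with $S^*$ gives $N_i(X_i^\epsilon)\le N_i(S_i^*)+\epsilon\log l$. As $\epsilon\to0$, a subsequence therefore converges to a point covered by the first claim. Since $\sigma>0$, some $X^\epsilon$ has error at most $3\sigma/\gamma$.

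*Converse.* If $\theta_i<\delta'$, some $\mathcal B$ with $\delta_{\mathcal W_i}(\mathcal B)<\delta'$ fails to recover some $S\in\mathcal V_i$. Let $\mathcal A$ be the direct sum of $\mathcal B$ and the identities on the other components. Then $\delta_{\mathcal W}(\mathcal A)<\delta'$, and recovery of $(0,\dots,S,\dots,0)$ fails for all weights. □

**A.4. Proof of Theorem 2.** Let
$$\mathcal M=\{\mathbf 1+x:x\ge0,\ \|x\|\le6\sqrt l/\gamma\},$$
and let $\Lambda\subset\mathcal M$ be a net of mesh $\gamma^2/48$. A subset of a ball of radius $R$ in $\mathbb R^l$ has a net of mesh $\epsilon$ with at most $(1+2R/\epsilon)^l$ points. This gives the stated size.

Let $P_i,Q_i$ hold the first $k_i$ left and right singular vectors of $S_i^*$, completed blockwise if necessary. Define
$$f_i=-\frac{\langle P_iQ_i^T,H_i\rangle}{\sqrt{k_i}},\qquad z_i=\frac{N_i\big((I-P_iP_i^T)H_i(I-Q_iQ_i^T)\big)}{\sqrt{k_i}}.$$
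Then $f$ is linear in $H$ with $\|f\|\le\|H\|$, and each $z_i\ge0$ is convex in $H$.

By [15], the subgradients of the nuclear norm at $P_iQ_i^T$ are the matrices $P_iQ_i^T+Z$ with $P_i^TZ=0$, $ZQ_i=0$ and $\sigma_1(Z)\le1$. They are also subgradients at $S_i^*$. Thus $\sqrt{k_i}(z_i-f_i)$ is the directional derivative at $P_iQ_i^T\in\mathcal V_i$, and it is at most $N_i(S_i^*+H_i)-N_i(S_i^*)$.

Subtracting $(z_i-f_i)_+P_iQ_i^T/\sqrt{k_i}$ from $H_i$ makes this derivative nonpositive. So (A.6), applied at $P_iQ_i^T$, gives $d(H)\le(z-f)_+$. The same bound for $-H$ gives $d(H)\le(z+f)_+$, and hence $d(H)\le z$. By (3.1),
$$\gamma\|H\|\le\|\mathcal A(H)\|+2\min\{\|(z-f)_+\|,\|z\|\}.\tag{A.7}$$

Put $v=z-(1+\gamma/4)f$. Then (A.7) yields $\|H\|\le\frac2\gamma(\|\mathcal A(H)\|+2\|v_+\|)$, and so
$$-\sum_iv_i\le\frac54\sqrt l\,\|H\|\le\frac{3\sqrt l}\gamma\big(\|\mathcal A(H)\|+2\|v_+\|\big).$$
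Equivalently, for every $H$,
$$\max_{\mu\in\mathcal M}\ \langle\mu,v\rangle+\frac{3\sqrt l}\gamma\|\mathcal A(H)\|\ge0.$$
The expression is continuous, convex in $H$ and affine in $\mu$, and $\mathcal M$ is compact and convex. By the minimax theorem [16], a single $\mu^0\in\mathcal M$ makes it nonnegative for all $H$. Choose $\mu\in\Lambda$ within $\gamma^2/48$ of $\mu^0$.

The error of a solution satisfies $\langle\mu,z-f\rangle\le0$ and $\|\mathcal A(H)\|\le2\sigma$. Therefore
$$\frac\gamma4\|z\|\le\frac\gamma4\langle\mu^0,z\rangle=\Big(1+\frac\gamma4\Big)\langle\mu^0,z-f\rangle-\langle\mu^0,v\rangle\le\frac{\gamma^2}{24}\big(\|z\|+\|H\|\big)+\frac{6\sqrt l\,\sigma}\gamma.$$
By (A.7), $\|z\|+\|H\|\le(3\|z\|+2\sigma)/\gamma$. Substituting gives $\|z\|\le49\sqrt l\,\sigma/\gamma^2$. One more use of (A.7) completes the proof. □

**A.5. Proof of Theorem 3.** We first record two facts common to both rules. Write $\nu^*=\nu(S^*)$ and $\varepsilon=\alpha/(4\beta)$.

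*Progress of a stage.* Since $S^n-S^*\in\mathcal W$, RIP gives $\|S^n-S^*\|\le R_n$. The first inequality of Assumption 1, applied at both $S_i^n$ and $S_i^*$, gives $\|\nu(S^n)-\nu^*\|\le R_n$. Suppose that every stage produces a solution with
$$\|X-S^*\|\le\varepsilon R_n+\kappa\sigma.\tag{A.8}$$
The matrix $\mathcal P_{\mathcal V}(X)-S^*$ lies in $\mathcal W$ and has norm at most $2\|X-S^*\|$. Hence
$$R_{n+1}\le\frac{2\sigma+2\beta(\varepsilon R_n+\kappa\sigma)}\alpha=\frac{R_n}2+\frac{2(1+\beta\kappa)\sigma}\alpha.$$
By induction,
$$\|S^n-S^*\|\le2^{-n}R_0+4(1+\beta\kappa)\sigma/\alpha.\tag{A.9}$$

*The program as a projection.* Let $X$ solve $(\text{CVX}_\tau)$, and put $y=\max\{\tau,\nu(X)\}$ and $u=\nu(X)-\nu^*$. Then $y$ is the point nearest to $\tau$ in the convex set $\{y':y'\ge\nu(X')\text{ for some feasible }X'\}$. This set contains $\nu^*$, so
$$u\le y-\nu^*,\qquad\|y-\nu^*\|\le\|\tau-\nu^*\|.\tag{A.10}$$

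By Assumption 1, (3.1) and (A.10),
$$\gamma\|X-S^*\|\le2\sigma+2\|\tau-\nu^*\|.$$
The net of the search rule contains an offset within $\gamma\varepsilon R_n/2$ of $\nu^*$. So (A.8) holds with $\kappa=2/\gamma$, and (A.9) gives the error bound. The size of the net follows from the covering bound used in A.4. □

**A.6. Proof of Theorem 4.** Let $X$ be feasible, and put $H=X-S^*$, $u=\nu(X)-\nu^*$ and $s=s(X)$. Apply Lemma 3 to each $H_i$.

*Step 1: one component.* We drop the index $i$, and prove that
$$r\|U\|^2\le\frac{\|T\|^2}{1-q^2}+\frac{2su}{1-q}.\tag{A.11}$$
The sum of the $k$ largest singular values is a norm [13]. Applying its triangle inequality to $S^*=X-H$ gives $u\ge s-a$. Since $S^*$ has rank at most $k$, Weyl's inequality [13] gives $\sigma_j(X)\ge h_{j+k}$, so $s\ge k^{-1/2}\sum_{j>2k}h_j$. Put $L=\max\{B,s\}$. By (A.5) and Lemma 3,
$$r\|U\|^2\le L^2,\qquad u\ge L-a,\qquad\max\{(1-1/r)L,\ L-a\}\le s\le L.$$
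With $\omega=s/(1-q)$, it therefore suffices to show that
$$L^2\le\frac{a^2}{1-q^2}+2\omega(L-a).\tag{A.12}$$

We always have $L\ge(1-q)\omega$. If also $L\le(1+q)\omega$, then
$$L^2-2\omega L\le-(1-q^2)\omega^2\le\frac{a^2}{1-q^2}-2\omega a,$$
which is (A.12). For $t\ge3$ this covers all cases, because $(1+q)/(1-q)=r/(r-1)$.

For $t=2$, the case $L>3s$ remains, and then $a\ge L-s\ge2s$. The right side of (A.12) equals $\frac43a^2+4s(L-a)$, which increases for $a\ge3s/2$. Its value at $a=L-s$ is $L^2+(L-4s)^2/3$. This proves (A.11).

*Step 2: correlation.* Assemble $T=(T_i)_i$ and $U=(U_i)_i$, with the $U_i$ independent, and define $M$ as in (A.3). Sum (A.11) over $i$. Since $\bar\delta_t^{-2}=1+1/(r(1-q^2))$, we get
$$M^2-\frac{\|T\|^2}{\bar\delta_t^2}\le\frac2{r(1-q)}\langle s,u\rangle.$$
Put $\kappa=4\beta/\Delta$, and suppose that $M>\kappa\sigma$. By (A.3),
$$\|T\|\le\delta M+2\beta\sigma\le(\bar\delta_t-\Delta/2)M.$$
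It follows that $M^2-\|T\|^2/\bar\delta_t^2\ge\Delta M^2/2$. As $2/(r(1-q))\le4$, we conclude that
$$\langle s,u\rangle\ge\Delta M^2/8.$$
Moreover, $u_i\ge s_i-\|T_i\|$ gives $\langle s,u\rangle\ge\|s\|^2-\|s\|M\ge(\|s\|^2-M^2)/2$. Hence
$$\|s\|^2\le2\langle s,u\rangle+M^2\le\frac{10}\Delta\langle s,u\rangle.$$

*Step 3: descent.* Let $X$ solve $(\text{CVX}_\tau)$, and let $\tau'=y-\frac\Delta{10}s$ be the next offset. If $M>\kappa\sigma$, then (A.10), $s\ge0$ and Step 2 give
$$\|\tau'-\nu^*\|^2\le\|\tau-\nu^*\|^2-\frac\Delta5\langle s,u\rangle+\frac{\Delta^2}{100}\|s\|^2\le\|\tau-\nu^*\|^2-\frac{\Delta^2M^2}{80}.$$
Initially $\|\tau-\nu^*\|\le R_n$, and $J\ge80/(\Delta\varepsilon)^2$. So $M>\max\{\kappa\sigma,\varepsilon R_n\}$ cannot hold at all $J$ steps. Since $\|X-S^*\|\le M$, some step satisfies (A.8). Finally, (A.9) and $4(1+4\beta^2/\Delta)\le36/\Delta$ give the stated bound. □
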